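# Optimal control of heated granular gases with several temperatures: the limits of bang-bang protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear response, the fastest connection between two steady states of a heated granular gas, described by its temperature and kurtosis, is bang-bang with one switching. We determine how far this structure extends when the second variable is another temperature: that of the rotation of rough spheres or of a heavy intruder, both in the Gaussian approximation. The driving obeys $\chi_{\min}\le\chi\le\chi_{\max}$, and the end states correspond to drivings strictly between the bounds. One switching is optimal for all material parameters and all end states if and only if $\chi_{\max}\le3\sqrt3\,\chi_{\min}$. For wider bounds, the optimal cooling may follow an explicit singular arc. If $\chi_{\min}=0$ and the intruder has a small relaxation rate $q$, the minimum cooling time is of order $1/q$, while any fixed number of bangs takes a time exponential in $1/q$. For large $\chi_{\max}$, this gap in the time needed to cool the intruder persists when the gas obeys the full Boltzmann equation. With two sufficiently slow species of intruders, singular arcs occur however close the bounds are. If the gas consists of perfectly rough uniform spheres driven by a random torque between close bounds, every optimal protocol then switches infinitely many times.

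## I. Introduction

A granular gas loses kinetic energy in its collisions, and it cools algebraically when left alone [1]. A white-noise force acting on the grains compensates for the loss. It brings the gas to a non-equilibrium steady state (NESS), whose temperature is fixed by the noise intensity $\chi$ [2]. If $\chi$ may depend on time, one can ask for the fastest way of moving the gas from one NESS to another.

Prados posed this problem for smooth hard spheres, described by their temperature and excess kurtosis [3]. He obtained protocols made of two bangs, that is, two intervals over which $\chi$ sits at one of its bounds. He also argued that $n$ bangs are optimal for a wide class of systems with $n$ variables.

Ruiz-Pino and Prados [4] considered two close bounds and proved that one switching is optimal for the linearised equations. They used a classical theorem [5]: in a controllable linear system with $n$ variables, one bounded control and real eigenvalues, time-optimal controls are bang-bang with at most $n-1$ switchings. They further showed that extra bangs do not help in the non-linear equations with $0\le\chi<\infty$, and they explored how far the bounds can be separated before linear response fails.

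Later work has found bang-bang thermal protocols for trapped Brownian particles [6]. Singular arcs, over which Pontryagin's principle does not select a bound, have been ruled out in a related problem for the smooth gas [7]. Degenerate singular protocols do appear for the Brownian gyrator, controlled through its trap [8].

Here we take up the question of how far the bang-bang picture of Ref. [4] extends, for granular gases with more than one temperature. The thermostat then sets both the value towards which the other temperatures relax and the collision rate at which they do so. Switching it off lowers the former but also slows the relaxation. A similar competition is behind optimal annealing schedules [9] and the kinetic freezing of granular gases [10]. We obtain three results, in the Gaussian approximation unless otherwise stated.

1. For two temperatures, we find the structure of the optimal protocols for arbitrary bounds. One switching is always optimal when the bounds span a temperature ratio of at most 3, and this number is sharp.
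2. For a thermostat that can be switched off, we prove a lower bound on the cooling time of every bang-bang protocol. For a slow intruder and a fixed number of bangs, it is exponentially larger than the optimum. We also prove a version for the full Boltzmann equation.
3. With two slow intruder species, no ratio of the bounds guarantees a bang-bang optimum. For a class of rough gases driven by a torque, three or four variables suffice to force infinitely many switchings.

All the finite-dimensional systems in these results satisfy, once linearised, the hypotheses of the theorem used in Ref. [4].

The sign analysis behind the first result is of the kind standard in planar time-optimal control [11]. Infinitely many switchings are known as Fuller's phenomenon [12]. Their link with junctions to singular arcs of even order is classical [13], and the phenomenon has recently been discussed in the control of active matter [14]. The main task for the third result is to prove that every globally optimal connection actually contains such an arc. For this we adapt the local energy method of free-boundary problems [15].

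Section II introduces the model, and Sec. III derives the optimal protocols for two temperatures. Section IV compares their duration with that of bang-bang protocols. Section V deals with the validity of the linear response picture, and Sec. VI discusses the results. Two longer proofs are given in the Appendices.

## II. The model

Consider hard spheres with normal restitution coefficient $0\le\alpha<1$, tangential restitution coefficient $-1<\beta\le1$ and reduced moment of inertia $\kappa>0$. Uniform spheres have $\kappa=2/5$, and the smooth limit is $\beta\to-1$. In the Gaussian approximation, the translational and rotational temperatures obey [16, 17]

$$\dot T=m\xi^2-\nu_0\sqrt T\,(g_tT-g_xT_r),\qquad \dot T_r=\nu_0\sqrt T\,(g_xT-g_rT_r). \tag{1}$$

Here $m\xi^2$ is the heating rate of the thermostat, $\nu_0$ is a constant, and

$$g_t=\frac{1-\alpha^2}{4}+\kappa w(1-\kappa w),\quad g_x=\kappa w^2,\quad g_r=w(1-w),\quad w=\frac{1+\beta}{2(1+\kappa)}.$$

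Let $y=g_rT_r/g_x$ and absorb $\nu_0g_t$ into the time. Then

$$\dot T=(1-p)\chi-\sqrt T\,(T-py),\qquad \dot y=q\sqrt T\,(T-y), \tag{2}$$

where $\chi\propto\xi^2$, $q=g_r/g_t$ and $p=g_x^2/(g_tg_r)<1$. For nearly smooth spheres at fixed $\alpha$, $q$ is of order $1+\beta$ and $p$ is of order $q^3$.

A second realisation is the smooth gas with a heavy intruder on which the thermostat does not act. Write $m_j=\langle|\mathbf v|^j\rangle$ for the moments of the gas. In the Brownian limit, the friction on the intruder is proportional to $m_1$ and its velocity diffusion to $m_3$ [18]. In suitable units, its temperature obeys

$$\dot y=q\,(m_3-m_1y). \tag{3}$$

The Gaussian approximation gives $m_j\propto T^{j/2}$, and after rescaling one recovers Eq. (2) with $p=0$. We therefore study Eq. (2) for all $0\le p<1$ and $q>0$.

The NESS is $T=y=\chi^{2/3}$. A *protocol* is a measurable function $\chi(t)\in[\chi_{\min},\chi_{\max}]$. It is *optimal* if it takes $(T,y)$ from $(T_{\rm i},T_{\rm i})$ to $(T_{\rm f},T_{\rm f})$ in the least possible time $t_{\rm f}$. We write $\chi_{\rm i}=T_{\rm i}^{3/2}$, and likewise for the subscripts f, min and max. Throughout,

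$$0\le T_{\min}<T_{\rm i},T_{\rm f}<T_{\max}<\infty,\qquad T_{\rm i}\ne T_{\rm f}. \tag{4}$$

The linearisation of Eq. (2) at a NESS has non-negative off-diagonal entries, so its eigenvalues are real. It is controllable because $q>0$. Linear response thus predicts one switching.

We use two standard results [5, 19].

- *Filippov's theorem.* Suppose that the dynamics is smooth and affine in a control ranging over a compact interval, and that trajectories of bounded duration stay in a compact set. If the target is reachable, a time-optimal control exists.
- *Pontryagin's principle.* Consider a minimiser of $\int L\,dt$ for $\dot z=F(z,\chi)$, with fixed end states and free duration. There are a constant $\pi_0\ge0$ and a costate $\pi(t)$, never both zero, such that $\dot\pi=-\partial_z\mathcal H$ with $\mathcal H=\pi_0L+\pi\cdot F$. The control minimises $\mathcal H$ almost everywhere, and the minimum is zero at all times.

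The square $[T_{\min},T_{\max}]^2$ is invariant under Eq. (2), and $\dot T\ge-T^{3/2}$ keeps $T$ positive. The equation for $y$ then gives $T_{\min}<y<T_{\max}$.

To see that the target is reachable, introduce the collision time $d\tau=\sqrt T\,dt$ and denote $d/d\tau$ by a prime. Equation (2) becomes $T=y+y'/q$ and $(1-p)\chi=\sqrt T(T'+T-py)$. Take a smooth monotone $y(\tau)$ from $T_{\rm i}$ to $T_{\rm f}$ that is constant near both ends. If it varies slowly enough, $\chi$ is close to $y^{3/2}$ and hence admissible. Optimal protocols therefore exist.

## III. Optimal control with two temperatures

With $\theta=T/y$, Eq. (2) gives the speed limit

$$\frac{d}{dt}\,y^{-1/2}=\frac q2\sqrt\theta\,(1-\theta)\le\frac{q}{3\sqrt3}. \tag{5}$$

Equality holds only on the line $\Sigma=\{T=y/3\}$. Thus $y$ falls fastest when the gas is held at one third of it.

Let $u=3T-y$. By the mean value theorem, along any trajectory

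$$\dot u=3(1-p)\left[\chi-\gamma\,(y/3)^{3/2}\right]+\mu(t)\,u,\qquad \gamma\equiv\frac{1-3p-2q/3}{1-p}<1, \tag{6}$$

for some bounded function $\mu$. We denote by C a bang with $\chi_{\min}$ and by H a bang with $\chi_{\max}$. We denote by S an arc along $\Sigma$, over which $\chi=\gamma T^{3/2}$.

Two orbits play a special role.

- The C orbit leaving the initial NESS first meets $\Sigma$ after a time $t_C$, at $y=y_C$. We set $y_C=0$ if it never does.
- The H orbit followed backwards from the target first meets $\Sigma$ after a time $t_H$, at $y=y_H$.

Along the second orbit $T\le T_{\rm f}\le y$ and $\dot T\ge(1-p)(\chi_{\max}-\chi_{\rm f})$. It therefore always meets $\Sigma$, and $y_H<3T_{\rm f}$.

**Theorem 1.** *Assume Eqs. (2) and (4). Every optimal protocol has the following form.*

*(a) If $T_{\rm i}<T_{\rm f}$, it is HC.*

*(b) If $T_{\rm i}>T_{\rm f}$, it is CSCH, where the middle arcs may be missing.*

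*(c) If $T_{\rm i}>T_{\rm f}$ and $\gamma\chi_{\rm i}\le3\sqrt3\,\chi_{\min}$, it is CH. This covers every cooling with $T_{\rm i}\le3T_{\min}$.*

*(d) If $T_{\rm i}>T_{\rm f}$ and $\gamma\chi_{\rm f}>3\sqrt3\,\chi_{\min}$, it is CH when $y_C\le y_H$ and CSH when $y_C>y_H$. In the latter case it is unique, and*

$$t_{\rm f}=t_C+t_H+\frac{3\sqrt3}{q}\left(y_H^{-1/2}-y_C^{-1/2}\right). \tag{7}$$

For coolings covered by neither (c) nor (d), part (b) leaves the exit point from $\Sigma$ as a parameter to be optimised.

The rest of this section proves the theorem. On the diagonal $T=y$ we have $d(T-y)/dt=(1-p)(\chi-y^{3/2})$. Hence H crosses the diagonal only towards $T>y$, and C only towards $T<y$. In particular, *no bang both starts and ends on the diagonal*.

Let $(\phi,\eta)$ be the costate of $(T,y)$. It obeys

$$\dot\phi=\frac{3T-py}{2\sqrt T}\,\phi-\frac{q\eta}{2\sqrt T}\,u,\qquad \dot\eta=\sqrt T\,(q\eta-p\phi), \tag{8}$$

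so it is continuously differentiable. The protocol is C where $\phi>0$ and H where $\phi<0$. Since a single bang cannot make the connection, $\phi$ has a zero. At any zero, $\mathcal H=0$ reads $\pi_0+q\eta\sqrt T(T-y)=0$. Therefore

$$\phi=0\ \Longrightarrow\ \eta\ne0,\qquad \eta\,(T-y)\le0,\qquad \operatorname{sgn}\dot\phi=-\operatorname{sgn}(\eta u). \tag{9}$$

We distinguish two alternatives, which turn out to be heating and cooling.

### A. Heating

Suppose that $\eta<0$ at some zero $t_0$ of $\phi$. At every zero with $\eta<0$, Eq. (9) gives $T\ge y$, so $u>0$ and $\dot\phi>0$.

After $t_0$, and as long as $\phi\ge0$, we have $\dot\eta\le q\sqrt T\eta$, so $\eta$ stays negative. A next zero of $\phi$ would then have $\dot\phi>0$, which is impossible. Before $t_0$, and as long as $\phi\le0$, we have $\dot\eta\ge q\sqrt T\eta$. Thus $\eta$ is negative there too, and a previous zero is excluded in the same way.

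The protocol is therefore HC. Its first bang lies in $T>y$, and its second bang meets the diagonal only at $t_{\rm f}$. Hence $y$ increases and $T_{\rm f}>T_{\rm i}$.

### B. Cooling

Suppose now that $\eta>0$ at every zero of $\phi$. By Eq. (9), $\phi$ has no zero in $T>y$. An excursion into that region would be a single bang with both ends on the diagonal. So $T\le y$ throughout, $y$ is non-increasing, and $T_{\rm f}<T_{\rm i}$. Together with the previous subsection, this proves (a) and shows that every cooling falls under the present alternative.

The protocol can neither start with H nor end with C, since either would require $T>y$. A zero of $\phi$ at either end would have $\dot\phi<0$, because $u>0$ there. It follows that $\phi(0)>0>\phi(t_{\rm f})$.

Under the hypothesis of (c), the bracket in Eq. (6) is never negative, so $u>0$ throughout. Every zero of $\phi$ then has $\dot\phi<0$. There is only one, which proves (c). From now on we may assume $\gamma>0$.

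*The only H bang is the last arc.* Let a maximal interval with $\phi<0$ begin at $t_2$. Then $\dot\phi(t_2)\le0$, so $u(t_2)\ge0$. The bracket in Eq. (6) is positive on H, so $u>0$ afterwards. The interval cannot end at a zero of $\phi$, since that zero would have $\dot\phi<0$. Thus $\phi<0$ exactly on $(t_2,t_{\rm f}]$.

*A further C bang can only end at $t_2$.* Let $t_1$ be the first zero of $\phi$, and let $(a,b)\subset(t_1,t_2)$ be a maximal interval with $\phi>0$. If $u\ge0$ on it, Eq. (8) and $\eta(a)>0$ would give $\phi\le0$ just after $a$. So $u$ is negative somewhere in $(a,b)$.

On the other hand, $\dot\phi(b)\le0$ gives $u(b)\ge0$. By Eq. (6), this requires

$$\chi_{\min}>\gamma\,(y/3)^{3/2} \tag{10}$$

at some time before $b$. As $y$ does not increase, Eq. (10) holds at all later times. Hence $u>0$ after $b$, whatever the control. Equation (8) then makes $\phi$ negative just after $b$, so $b=t_2$.

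Consequently $\phi\equiv0$ from $t_1$ up to $a$, or up to $t_2$ if there is no such interval $(a,b)$. There $u\equiv0$ by Eq. (9), so the arc is S. This proves (b).

Under the hypothesis of (d), the bracket in Eq. (6) is negative on C bangs. In particular Eq. (10) never holds, and the second C bang is missing. Moreover, a C bang that meets $\Sigma$ passes to $u<0$ and stays there. Since $u(t_1)\ge0$, we have $u>0$ on $[0,t_1)$. We also know that $u>0$ on $(t_2,t_{\rm f}]$.

If $t_1<t_2$, it follows that $y_C=y(t_1)>y(t_2)=y_H$, and Eq. (5) gives Eq. (7). If $t_1=t_2$, then $y_C\le y(t_1)\le y_H$, because $y$ is monotone along both special orbits. This proves (d). ∎

## IV. Minimum connection time and the cost of bang-bang control

### A. Presence of the singular arc

First, let $\chi_{\min}=0$ and $\gamma>0$. For uniform spheres with $\beta=0$, the latter condition means $\alpha^2<109/147$, or $\alpha\lesssim0.86$.

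In free cooling, $\theta'=p-\theta+q\theta(1-\theta)$. This function of $\theta$ is concave, non-negative at $0$, and equal to $-(1-p)\gamma/3$ at $1/3$. It is therefore negative on $[1/3,1]$, and the orbit reaches $\Sigma$. By scaling, $y_C=T_{\rm i}/\rho$ for some $\rho=\rho(p,q)$. The singular arc is thus present whenever $T_{\rm i}\ge3\rho T_{\rm f}$.

Second, fix $3T_{\min}<T_{\rm f}<T_{\rm i}<T_{\max}$ and let $p,q\to0$, so that $\gamma\to1$. At $p=q=0$, both special orbits cross $\Sigma$ transversally in a finite time. By continuous dependence on parameters, $t_C$ and $t_H$ remain bounded, so $y_C=T_{\rm i}-O(q)$ and $y_H=T_{\rm f}+O(q)$. Theorem 1(d) shows that the optimal protocol is CSH for all small $p$ and $q$, with

$$t_{\rm f}=\frac{3\sqrt3}{q}\left(T_{\rm f}^{-1/2}-T_{\rm i}^{-1/2}\right)+O(1). \tag{11}$$

This applies to slow intruders, and to nearly smooth spheres with any fixed $\alpha<1$.

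### B. A lower bound for bang-bang protocols

**Theorem 2.** *Assume Eqs. (2) and (4), with $\chi_{\min}=0$, $T_{\rm i}>T_{\rm f}$ and $2p\le1-\chi_{\rm i}/\chi_{\max}$. If a protocol made of at most $N$ bangs achieves the connection in a time $t$, then*

$$\frac1q\ln\frac{T_{\rm i}}{T_{\rm f}}\le\frac{2\chi_{\rm i}N}{\chi_{\max}-\chi_{\rm i}}+2N\ln\!\left(1+\frac{\sqrt{T_{\max}}\;t}{2N}\right)+\sqrt{pT_{\max}}\;t. \tag{12}$$

*Proof.* Keep only the part of the trajectory after the last time at which $y=T_{\rm i}$. There $y\le T_{\rm i}$. The rate $-d\ln y/dt$ is then at most $q\sqrt T$, and it is non-positive when $T\ge T_{\rm i}$. The left-hand side of Eq. (12) is thus at most the integral of $\sqrt T$ over the times with $T<T_{\rm i}$.

On an H bang, $\dot T\ge(1-p)\chi_{\max}-\chi_{\rm i}\ge(\chi_{\max}-\chi_{\rm i})/2$ whenever $T\le T_{\rm i}$. The bang contributes at most $2\chi_{\rm i}/(\chi_{\max}-\chi_{\rm i})$ to the integral.

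On a C bang, $U=T-pT_{\max}$ obeys $\dot U\le-U^{3/2}$ whenever $U\ge0$. A time $s$ after the start of the bang, we therefore have

$$\sqrt T\le\sqrt{pT_{\max}}+\left(T_{\max}^{-1/2}+s/2\right)^{-1}.$$

A bang of length $t_j$ contributes at most $\sqrt{pT_{\max}}\,t_j+2\ln(1+\sqrt{T_{\max}}\,t_j/2)$. Adding the contributions and using the concavity of the logarithm gives Eq. (12). ∎

For an intruder, $p=0$ and Eq. (12) reads

$$t\ge\frac{2N}{\sqrt{T_{\max}}}\left[e^{-\chi_{\rm i}/(\chi_{\max}-\chi_{\rm i})}\left(\frac{T_{\rm i}}{T_{\rm f}}\right)^{1/(2qN)}-1\right]. \tag{13}$$

At fixed $N$ this is exponential in $1/q$, whereas the optimum (11) is linear in $1/q$. For nearly smooth spheres at fixed $N$, Eq. (12) gives a time at least of order $(1+\beta)^{-5/2}$, against an optimum of order $(1+\beta)^{-1}$. In both cases, coming within a constant factor of the optimum requires a number of bangs at least of order $1/q$.

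The gain is large already for moderate parameters. For $p=0$, free cooling gives

$$T=T_{\rm i}e^{-\tau},\qquad y=T_{\rm i}\,\frac{e^{-q\tau}-qe^{-\tau}}{1-q},\qquad t=\frac{2(e^{\tau/2}-1)}{\sqrt{T_{\rm i}}},$$

so that $3\rho=(3-2q)^{1/(1-q)}$. For $q<1$ and $T_{\rm i}>\rho T_{\rm f}$, the limit $\chi_{\max}\to\infty$ of Eq. (7) is

$$t_{\rm f}=\frac{2(\sqrt{3\rho}-1)}{\sqrt{T_{\rm i}}}+\frac{3\sqrt3}{q}\left(\frac1{\sqrt{T_{\rm f}}}-\sqrt{\frac{\rho}{T_{\rm i}}}\right).$$

With $q=0.1$, $T_{\rm i}=10$ and $T_{\rm f}=1$, this gives $t_{\rm f}\simeq35.6$. In the same limit, the CH protocol takes about $1.07\times10^5$.

### C. Beyond the Gaussian approximation

The exponential gap does not depend on the closure. Let the gas obey the Boltzmann equation for smooth inelastic hard spheres,

$$\partial_tf=Q(f,f)+\chi(t)\,\Delta_{\mathbf v}f, \tag{14}$$

in dimension $d\ge2$, with $0<\alpha<1$ and the normalisation of Ref. [20]. We consider solutions of unit mass and zero mean whose moments are locally bounded in time. The intruder obeys Eq. (3).

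**Theorem 3.** *Let the system (3), (14) start from a NESS with $y=y_{\rm i}$, and fix $0<y_{\rm f}<y_{\rm i}$. Take $\chi_{\min}=0$ and $\chi_{\max}$ large enough. There are positive constants $c_1,c_2,c_3,K$, independent of $q\in(0,1]$ and $N$, with the following properties.*

*(a) Every protocol made of at most $N$ bangs needs a time $t\ge c_1N\,(c_2e^{c_3/(qN)}-1)$ to bring $y$ down to $y_{\rm f}$.*

*(b) A suitable constant driving $0<\chi_0<\chi_{\max}$ brings $y$ down to $y_{\rm f}$ in a time at most $K/q$.*

The proof is given in Appendix A. The task here is to cool the intruder, and no condition is placed on the final velocity distribution of the gas.

## V. Validity of the linear response picture

Theorem 1(a,c) and the second example of Sec. IV A give a sharp answer for two temperatures.

**Corollary.** *For Eq. (2), the optimal protocols are bang-bang with one switching, for all $(p,q)$ and all end states obeying Eq. (4), if and only if $T_{\max}\le3T_{\min}$. Equivalently, $\chi_{\max}\le3\sqrt3\,\chi_{\min}$.*

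We now show that no such range exists with more variables. Add $k$ species of intruders at tracer concentration, with distinct constants $\lambda_j>0$:

$$\dot y_j=\epsilon\lambda_j\sqrt T\,(T-y_j),\qquad j=1,\dots,k. \tag{15}$$

We consider two host gases. The first is the smooth gas,

$$\dot T=\chi-T^{3/2}. \tag{16}$$

The second is the rough gas driven by a random torque instead of a random force [21]. Moving the heating term of Eq. (1) to the equation for $T_r$, and setting $R=g_xT_r/g_t$, we get

$$\dot T=\sqrt T\,(R-T),\qquad \dot R=q\left[(1-p)\chi-\sqrt T\,(R-pT)\right]. \tag{17}$$

For this gas we assume

$$(1-p)\chi_{\max}<2p\,\chi_{\min}. \tag{18}$$

For perfectly rough uniform spheres ($\beta=1$, $\kappa=2/5$), Eq. (18) reads $\chi_{\max}/\chi_{\min}<80/[49(1-\alpha^2)]$. It holds for close bounds at every $\alpha$, and it allows $T_{\max}/T_{\min}=4$ at $\alpha=0.9$.

In a NESS all the variables equal $\chi^{2/3}$. The linearised matrices are block triangular and have real eigenvalues. Indeed, the off-diagonal entries of the block of Eq. (17) have the signs of $1$ and $3p-1$, and Eq. (18) implies $p>1/3$.

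The linearised systems are also controllable. A left eigenvector orthogonal to the control vector would have vanishing gas components. Since the $\lambda_j$ are distinct, it would have exactly one non-zero intruder component, and the column of $T$ rules this out. Linear response therefore predicts bang-bang protocols with at most $k$ switchings for Eq. (16), and at most $k+1$ for Eq. (17).

**Theorem 4.** *Consider Eq. (15) with either Eq. (16) or Eqs. (17)–(18). Assume Eq. (4) with $T_{\min}>0$, and one of the following:*

*(i) $k=1$ and $3T_{\min}<T_{\rm f}<T_{\rm i}$;*

*(ii) $k=2$ and $T_{\rm f}<3T_{\min}$.*

*For all sufficiently small $\epsilon>0$, optimal connections between the two NESSs exist, and each of them contains an interval over which $\chi_{\min}<\chi<\chi_{\max}$. For the gas (17), each of them also contains infinitely many alternating C and H bangs.*

The proof is given in Appendix B. Case (ii) includes arbitrarily close bounds, for heating as well as for cooling. Case (i) yields infinitely many switchings with only three variables.

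The physical reason is the following. On the time scale of the intruders, the gas temperature acts as the control. The duration $\int T^{-1/2}d\tau$ is strictly convex in it, so the best temperature history is continuous and passes through intermediate values. A torque reaches $T$ only through $R$, and this extra step forces the driving to oscillate when it leaves the singular arc.

## VI. Discussion

For a heated granular gas with two temperatures, the one-switch structure of linear response is exact for every heating process. For cooling, it is guaranteed for all material parameters up to a temperature ratio of 3 between the bounds, and no further.

Beyond that ratio, the fastest cooling may require an intermediate driving. If the thermostat can be switched off, insisting on a fixed number of bangs costs a factor that diverges as the second temperature becomes slow. The linearity of Pontryagin's Hamiltonian in the driving is therefore not enough to make bang-bang protocols optimal, or a few bangs nearly optimal.

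These conclusions are compatible with the results of Refs. [3, 4, 7] for the temperature and kurtosis of the smooth gas, which obey different equations. They show that the rule of $n$ bangs for $n$ variables can already fail at $n=2$.

Theorems 1, 2 and 4 concern the connection of partial temperatures in the Gaussian approximation. Theorem 3 dispenses with that approximation for the gas, but only treats the cooling of the intruder. The proof of Theorem 4 uses compactness and does not say how small $\epsilon$ must be for given bounds. An explicit threshold remains to be found.

## Appendix A: Cooling an intruder in the Boltzmann equation

We prove Theorem 3. Equation (1.10) and Lemma 3.4 of Ref. [20] give

$$\dot m_2=2d\chi-b_1\langle|\mathbf v-\mathbf v_*|^3\rangle,\qquad \dot m_4\le-b_2m_5+b_3m_1m_4+4(d+2)\chi m_2, \tag{A1}$$

with positive constants $b_j$ depending only on $d$ and $\alpha$. The average is over two independent velocities. By Jensen's inequality and the triangle inequality, it lies between $m_3$ and $8m_3$.

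Assume $\chi_{\max}\ge\max\{\chi_{\rm i},\,4b_1y_{\rm i}^{3/2}/d\}$, where $\chi_{\rm i}$ is the driving of the initial NESS. Since $m_3\ge m_2^{3/2}$, we have $m_2\le E_0\equiv(2d\chi_{\max}/b_1)^{2/3}$ at all times.

*Part (a).* Keep only the part of the trajectory after the last time at which $y=y_{\rm i}$, so that $y\le y_{\rm i}$. Young's inequality gives

$$m_1y\le m_3^{1/3}y_{\rm i}\le\tfrac13m_3+\tfrac23y_{\rm i}^{3/2},\qquad\text{so}\qquad \dot y\ge\tfrac23q\,(m_3-y_{\rm i}^{3/2}).$$

On an H bang of length $t_j$, Eq. (A1) gives $8b_1\int m_3\,dt\ge2d\chi_{\max}t_j-E_0$. By our choice of $\chi_{\max}$, the bang lowers $y$ by at most $qE_0/(12b_1)$.

On a C bang, $\dot m_2\le-b_1m_2^{3/2}$. A time $s$ after its start, we thus have $m_1\le(E_0^{-1/2}+b_1s/2)^{-1}$. Also $\dot y\ge-qy_{\rm i}m_1$. Adding all the contributions and using concavity,

$$\frac{y_{\rm i}-y_{\rm f}}{q}\le\frac{NE_0}{12b_1}+\frac{2Ny_{\rm i}}{b_1}\ln\!\left(1+\frac{b_1\sqrt{E_0}\;t}{2N}\right).$$

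Solving for $t$ proves (a).

*Part (b).* Let $\chi=\chi_0$ be constant. Equation (A1), together with $m_5\ge m_4^{5/4}$ and $m_1\le m_2^{1/2}$, gives

$$\limsup_{t\to\infty}m_2\le K'\chi_0^{2/3},\qquad \limsup_{t\to\infty}m_4\le K'\chi_0^{4/3},$$

with $K'$ independent of $\chi_0$.

Denote averages over $[0,t]$ by a bar. By Eq. (A1), the limit points of $\overline{m_3}$ as $t\to\infty$ lie between $d\chi_0/(4b_1)$ and $2d\chi_0/b_1$. Hölder's inequality, $\overline{m_3}^{\,3}\le\overline{m_1}\,\overline{m_4}^{\,2}$, then yields $\liminf\overline{m_1}\ge c\chi_0^{1/3}$, with $c>0$ independent of $\chi_0$.

For small enough $\chi_0$, there are thus $c',t_0>0$ such that $\overline{m_3}-y_{\rm f}\overline{m_1}\le-c'$ for $t\ge t_0$. These constants do not depend on $q$, because the gas does not. If $y\ge y_{\rm f}$ on $[0,t]$ with $t\ge t_0$, Eq. (3) gives $y(t)\le y_{\rm i}-c'qt$. Hence $y_{\rm f}$ is reached no later than $\max\{t_0,(y_{\rm i}-y_{\rm f})/(c'q)\}$. ∎

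## Appendix B: Singular arcs and infinitely many switchings

We prove Theorem 4. After establishing existence, it suffices to show that every sequence of optimal protocols with $\epsilon\to0$ has a subsequence along which the conclusions hold. We pass to subsequences freely. The positive constants $c$ and $K$ do not depend on $\epsilon$.

### 1. Equations in collision time

Let $D=d/d\tau$. The gas obeys

$$P(D)\,T=\chi T^{-1/2}, \tag{B1}$$

where

$$P(z)=1+z\ \text{ for Eq. (16)},\qquad P(z)=\frac{(z+1)(z+q)-pq}{q(1-p)}\ \text{ for Eq. (17)}.$$

In the second case $R=T+DT$. We write $P(z)=1+P_1z+P_2z^2$ and let $r\in\{1,2\}$ be its degree.

For $r=2$, Eq. (18) makes $DR=q[(1-p)\chi T^{-1/2}+pT-R]$ increasing in $T$ for $T\ge T_{\min}$. Checking the sides of a square then gives the following property.

*Invariance.* Let $T_{\min}\le T_-\le T_+\le T_{\max}$. The square $(T,R)\in[T_-,T_+]^2$ is invariant as long as $T_-^{3/2}\le\chi\le T_+^{3/2}$.

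In particular $T\in[T_{\min},T_{\max}]$, which also holds for $r=1$. The first $r$ derivatives of $T$ are bounded uniformly in $\epsilon$.

We apply Pontryagin's principle in the variable $\tau$, with cost $\int T^{-1/2}d\tau$. Let $\phi$ be the costate of $T$ if $r=1$, and $q(1-p)$ times the costate of $R$ if $r=2$. In the latter case, the costate of $T$ equals $(q-D)\phi/[q(1-p)]$.

Let $\eta_j$ be the costate of $y_j$, which obeys $D\eta_j=\epsilon\lambda_j\eta_j$, and put $\psi=\sum_j\epsilon\lambda_j\eta_j$. In both cases the remaining costate equation becomes

$$P(-D)\,\phi=\psi-\frac{\pi_0+\chi\phi}{2T^{3/2}}. \tag{B2}$$

The protocol is C where $\phi>0$ and H where $\phi<0$. The vector

$$(\pi_0,\ \phi,\dots,D^{r-1}\phi,\ \psi,\dots,D^{k-1}\psi) \tag{B3}$$

determines all the multipliers, so it never vanishes.

### 2. The slow limit

Let $s=\epsilon\tau$. The *reduced problem* is to minimise $J=\int_0^{s_{\rm f}}T^{-1/2}ds$ over $s_{\rm f}$ and measurable $T(s)\in[T_{\min},T_{\max}]$, subject to

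$$dy_j/ds=\lambda_j(T-y_j),\qquad y_j(0)=T_{\rm i},\qquad y_j(s_{\rm f})=T_{\rm f}.$$

Call its infimum $J_0$.

The functions $e^{\lambda_js}$ are linearly independent on every interval. Small errors in the final $y_j$ can therefore be cancelled on an appended interval of any fixed length, by taking $T=T_{\rm f}$ plus a small combination of $k$ smooth bumps. Doing this after a long wait at $T=T_{\rm f}$ shows that the reduced problem is feasible.

Doing it after an $L^1$ approximation shows that $J_0$ is approached by smooth feasible functions with values in $(T_{\min},T_{\max})$, equal to $T_{\rm i}$ near the start and to $T_{\rm f}$ near the end. For such a function, Eq. (B1) gives $\chi=T^{3/2}+O(\epsilon)$. For small $\epsilon$ this is an admissible protocol, which connects the two NESSs in a time $J/\epsilon$. Hence optimal protocols exist, and $\limsup\epsilon t_{\rm f}\le J_0$.

Conversely, the temperature history of an optimal protocol is feasible for the reduced problem and has cost $\epsilon t_{\rm f}$. These histories thus form a minimising sequence, and their durations in $s$ are bounded. Extend them by the constant $T_{\rm f}$. Along a subsequence, the durations tend to some $s_{\rm f}>0$ and the histories converge weakly to a feasible $T^0$.

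On $[T_{\min},T_{\max}]$, the function $T^{-1/2}$ exceeds its tangent at $T^0$ by at least $c(T-T^0)^2$. Integrating this inequality shows that $T^0$ is a minimiser and that $T\to T^0$ strongly in $L^2(ds)$.

Now apply Pontryagin's principle to the reduced problem. The value $T^0(s)$ minimises $\pi_0^0T^{-1/2}+\psi^0(s)T$, where $\psi^0$ is a combination of the $e^{\lambda_js}$ and $(\pi_0^0,\psi^0)\ne0$. At the two ends,

$$\min_T\left[\pi_0^0T^{-1/2}+\psi^0(0)(T-T_{\rm i})\right]=\min_T\left[\pi_0^0T^{-1/2}+\psi^0(s_{\rm f})(T-T_{\rm f})\right]=0. \tag{B4}$$

If $\pi_0^0=0$, Eqs. (4) and (B4) force $\psi^0(0)=\psi^0(s_{\rm f})=0$. This is impossible for a non-zero combination of at most two real exponentials. So we set $\pi_0^0=1$.

Let $I=[1/(2\chi_{\max}),1/(2\chi_{\min})]$. Then $T^0=(2\psi^0)^{-2/3}$ where $\psi^0\in I$. Where $\psi^0$ lies below or above $I$, $T^0$ equals $T_{\max}$ or $T_{\min}$, respectively. In particular, $T^0$ is continuous.

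*Case (i).* Equality in Eq. (5) is feasible, so $T^0=y_1/3$. It ranges over $[T_{\rm f}/3,T_{\rm i}/3]\subset(T_{\min},T_{\max})$.

*Case (ii).* The function $T^0$ is not constant. Otherwise $T_{\rm f}-T^0=(T_{\rm i}-T^0)e^{-\lambda_js_{\rm f}}$ would hold for both $j$, forcing $T_{\rm i}=T_{\rm f}$. Being continuous, $T^0$ takes values in $(T_{\min},T_{\max})$.

Moreover, $\psi^0(s_{\rm f})\notin I$, since otherwise Eq. (B4) would give $T^0(s_{\rm f})=T_{\rm f}/3<T_{\min}$. Let $s_2\in(0,s_{\rm f})$ be the supremum of the times in $[0,s_{\rm f}]$ at which $\psi^0$ is interior to $I$.

The function $\psi^0$ has at most one critical point, which is a strict extremum. If it were $s_2$, then $\psi^0$ would re-enter the interior of $I$. So $d\psi^0/ds\ne0$ at $s_2$. A later return to $I$ would have to be tangential, and Rolle's theorem would then give two critical points. Hence $\psi^0\notin I$ on $(s_2,s_{\rm f}]$.

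### 3. An exactly singular interval

Fix $s_1\in(0,s_{\rm f})$ with $\bar T\equiv T^0(s_1)\in(T_{\min},T_{\max})$. Choose $\delta_\epsilon\to0$ much larger than both $\epsilon$ and $\|T-T^0\|_{L^2}^2$. The mean of $(T-\bar T)^2$ over $|s-s_1|<\delta_\epsilon$ then tends to zero. We can therefore select inside this interval a window of $\tau$-length 2 over which the mean also tends to zero.

Shift $\tau$ so that the window is $[-1,1]$. Since $DT$ is bounded, $T\to\bar T$ uniformly on it. By Eq. (B1), $\chi$ converges weakly to the interior value $\bar T^{3/2}$.

Normalise the vector (B3) to unit length at $\tau=0$. It solves a linear system with uniformly bounded coefficients. Along a subsequence, $\pi_0$ converges, $\phi$ converges in $C^{r-1}$, and $\psi$ converges with all its derivatives.

The limit of $\phi$ is zero. Otherwise $\chi$ would sit at one bound over a fixed subinterval, contradicting its weak limit. Passing to the limit in Eq. (B2), in the sense of distributions, gives $\lim\psi=\lim\pi_0/(2\bar T^{3/2})$. The normalisation then forces $\lim\pi_0>0$, and we rescale to $\pi_0=1$.

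Define

$$T_*=(2\psi)^{-2/3},\qquad \chi_*=T_*^{1/2}P(D)T_*,\qquad x=T-T_*.$$

Uniformly on the window, $T_*\to\bar T$, $\chi_*\to\bar T^{3/2}$ and $x,\phi\to0$. Put $W=P_2(x\phi'-\phi x')-P_1x\phi$. Then $W'=xP(-D)\phi-\phi P(D)x$, and Eqs. (B1) and (B2) give

$$W'=\frac x2\left(T_*^{-3/2}-T^{-3/2}\right)+\phi\left[\chi_*T_*^{-1/2}-\chi T^{-1/2}-\tfrac12\chi xT^{-3/2}\right].$$

The bracket equals $\bar T^{-1/2}(\bar T^{3/2}-\chi)+o(1)$. Wherever $\phi\ne0$, it has the sign of $\phi$ and is bounded away from zero. For small $\epsilon$, therefore,

$$W'\ge c\,(x^2+|\phi|). \tag{B5}$$

We claim that $x=\phi=0$ on $[-1/2,1/2]$ for small $\epsilon$. This gives $\chi=\chi_*\in(\chi_{\min},\chi_{\max})$ there, which is the first assertion of the theorem.

*The case $r=1$.* By the weak convergence of $\chi$, the function $\phi$ has a zero in each of $[-1,-1/2]$ and $[1/2,1]$. At both zeros $W=-x\phi$ vanishes, and Eq. (B5) proves the claim.

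*The case $r=2$.* For $1/2\le h\le1$, let

$$E(h)=\int_{-h}^h(x^2+|\phi|)\,d\tau,\qquad \ell=E(h)^{1/5}.$$

Note that $E(1)\to0$. Suppose that $E(1/2)>0$. On any subinterval of $[-h,h]$ of length $\ell$, Taylor's formula gives, for any function $g$ with bounded second derivative,

$$\|g\|\equiv\sup|g|+\ell\sup|g'|\le K\left(\ell^{-1}\!\int|g|+\ell^2\sup|g''|\right).$$

We have $|x''|\le K$, and $\int|x|\le(\ell E)^{1/2}=\ell^3$ by the Cauchy–Schwarz inequality. Hence $\|x\|\le K\ell^2$.

By Eq. (B2), $|\phi''|\le K(|x|+|\phi|+|\phi'|)$. Hence $\|\phi\|\le K(\ell^4+\ell\|\phi\|)$, and so $\|\phi\|\le K\ell^4$ because $\ell$ is small.

It follows that $|W|\le K(\ell^3|x|+\ell|\phi|)$ on $[-h,h]$. Integrating Eq. (B5) over $[-h,h]$, we obtain

$$c\,\ell^5\le K\left[\ell^3\left(\frac{dE}{dh}\right)^{1/2}+\ell\,\frac{dE}{dh}\right].$$

Thus $dE/dh\ge c\ell^4$, that is, $d\ell/dh\ge c$, with new constants $c$. This yields $E(1)^{1/5}\ge c/2$, which contradicts $E(1)\to0$. The claim follows.

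### 4. Leaving the singular arc when $r=2$

Apply the previous step at $k$ different points $s_1$, keeping $\pi_0=1$. The values of $\psi$ at the centres of the windows tend to the corresponding $\psi^0(s_1)$. A combination of the $k$ exponentials $e^{\lambda_js}$ is determined by its values at $k$ points. So $\psi\to\psi^0$ with all $s$-derivatives, uniformly on bounded sets.

On compact sets where $\psi^0>0$, we then have $T_*\to(2\psi^0)^{-2/3}$ and $\chi_*\to1/(2\psi^0)$ in $C^1$, as functions of $s$.

Take a singular interval provided by the previous step. In case (ii), choose $s_1\in(s_2-\delta,s_2)$ with $\delta>0$ small and fixed, and let $V=[s_2-\delta,s_2+\delta]$. Extend the singular interval to the right as far as $\phi\equiv0$, and call its end $\tau_2$.

Over the extended interval $T=T_*$ and $\chi=\chi_*$, by Eqs. (B2) and (B1). Thus $x,x',\phi,\phi'$ all vanish at $\tau_2$, and $\chi_{\min}\le\chi_*(\tau_2)\le\chi_{\max}$.

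Equations (B1) and (B2) can be written as

$$(D+1)(D+q)\,x=\omega_1x+q(1-p)\,T_*^{-1/2}(\chi-\chi_*), \tag{B6}$$

$$(D-1)(D-q)\,\phi=\omega_2\phi+q(1-p)\left(\psi-\tfrac12T^{-3/2}\right). \tag{B7}$$

Here $\omega_2=q[p-\frac12(1-p)\chi T^{-3/2}]$, and $\omega_1$ is the same expression evaluated at a temperature between $T$ and $T_*$. By Eq. (18), $\omega_2>0$. Since that inequality is strict, $\omega_1>0$ as well, everywhere in case (i) and on $V$ in case (ii).

Each operator on the left-hand side is a product of real first-order factors, so it has a positive causal Green function. Iterating the corresponding Volterra equation gives the following rule.

*Sign rule.* Starting from zero data at $\tau_2$, a last term of one sign in Eq. (B6) or (B7) produces a solution of the same sign. The sign is strict if that of the last term is.

We first show that $\tau_2$ precedes the final time and that

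$$\chi_{\min}<\chi_*(\tau_2)<\chi_{\max}. \tag{B8}$$

In case (i), $\chi_*$ is uniformly close to $(T^0)^{3/2}$, which is interior. At the final time $T_*$ is close to $T_{\rm f}/3$, whereas $T=T_{\rm f}$. Both assertions follow.

In case (ii), suppose that $T^0(s_2)=T_{\max}$, and fix $T_-\in(T_{\rm f},T_{\max})$. For small $\delta$, and then small $\epsilon$, the following hold:

- On $V$, $\chi_*$ is strictly increasing and larger than $\chi_{\min}$. It exceeds $\chi_{\max}$ at the right end of $V$.
- On $V$, both $T_*$ and $T_*+DT_*$ exceed $T_-$.
- From the right end of $V$ to the final time, $\psi<1/(2\chi_{\max})$.

By the first property, $\epsilon\tau_2$ is interior to $V$, and Eq. (B8) can fail only if $\chi_*(\tau_2)=\chi_{\max}$. In that event $\chi<\chi_*$ over the rest of $V$, so $T<T_*$ there by the sign rule. The last term of Eq. (B7) is then negative over the rest of $V$. By the third property, it remains negative until the final time.

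Hence $\phi<0$ and $\chi=\chi_{\max}$ from $\tau_2$ onwards. By the second property and invariance, $(T,R)$ stays in $[T_-,T_{\max}]^2$, and the target is never reached. This contradiction proves Eq. (B8). If $T^0(s_2)=T_{\min}$, the same argument applies with the inequalities reversed and a square $[T_{\min},T_+]^2$ with $T_{\min}<T_+<T_{\rm f}$.

Finally, suppose that $\phi\ge0$ on a short interval to the right of $\tau_2$. Where $\phi>0$, we have $\chi=\chi_{\min}<\chi_*$. Almost everywhere on the set where $\phi=0$, we have $\phi'=\phi''=0$, so $x=0$ by Eq. (B7). Almost everywhere on that set we then have $x'=x''=0$, so $\chi=\chi_*$ by Eq. (B6).

Thus $\chi\le\chi_*$ almost everywhere on the interval. The sign rule gives first $x\le0$ and then $\phi\le0$. So $\phi\equiv0$ on the interval, contradicting the definition of $\tau_2$. The assumption $\phi\le0$ is excluded in the same way.

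Therefore $\phi$ takes both signs in every right neighbourhood of $\tau_2$. The protocol contains infinitely many alternating C and H bangs, accumulating at the end of the singular arc. ∎

## References

[1] P. K. Haff, J. Fluid Mech. **134**, 401 (1983).

[2] T. P. C. van Noije and M. H. Ernst, Granular Matter **1**, 57 (1998).

[3] A. Prados, *Optimizing the relaxation route with optimal control*, Phys. Rev. Research **3**, 023128 (2021).

[4] N. Ruiz-Pino and A. Prados, *Optimal control of uniformly heated granular fluids in linear response*, arXiv:2112.02652.

[5] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes* (Interscience, 1962).

[6] A. Patrón, A. Prados and C. A. Plata, *Thermal brachistochrone for harmonically confined Brownian particles*, arXiv:2205.01767.

[7] C. Ríos-Monje, A. Patrón-Castro, C. A. Plata, B. Sánchez-Rey and A. Prados, *Optimal preparation and reachable-state constraints in the Mpemba effect*, arXiv:2607.12955.

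[8] A. Patrón, C. A. Plata and A. Prados, *Minimum time connection between non-equilibrium steady states: the Brownian gyrator*, arXiv:2407.21110.

[9] K. H. Hoffmann and P. Salamon, *The optimal simulated annealing schedule for a simple model*, J. Phys. A **23**, 3511 (1990).

[10] A. Patrón, B. Sánchez-Rey and A. Prados, *Kinetic glass transition in granular gases and non-linear molecular fluids*, arXiv:2310.09914.

[11] U. Boscain and B. Piccoli, *Optimal Syntheses for Control Systems on 2-D Manifolds* (Springer, 2004).

[12] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control* (Birkhäuser, 1994).

[13] J. P. McDanell and W. F. Powers, *Necessary conditions for joining optimal singular and nonsingular subarcs*, SIAM J. Control **9**, 161 (1971).

[14] L. K. Davis, *Optimal multiparameter control of trapped active matter*, arXiv:2603.16778.

[15] S. N. Antontsev, J. I. Díaz and S. Shmarev, *Energy Methods for Free Boundary Problems* (Birkhäuser, 2002).

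[16] M. Huthmann and A. Zippelius, Phys. Rev. E **56**, R6275 (1997).

[17] F. Vega Reyes and A. Santos, *Steady state in a gas of inelastic rough spheres heated by a uniform stochastic force*, arXiv:1508.06743.

[18] J. J. Brey, J. W. Dufty and A. Santos, *Kinetic models for granular flow*, J. Stat. Phys. **97**, 281 (1999).

[19] D. Liberzon, *Calculus of Variations and Optimal Control Theory* (Princeton University Press, 2012).

[20] I. M. Gamba, V. Panferov and C. Villani, *On the Boltzmann equation for diffusively excited granular media*, Commun. Math. Phys. **246**, 503 (2004). The numbering used here is that of arXiv:math/0302348.

[21] R. Cafiero, S. Luding and H. J. Herrmann, *Rotationally driven gas of inelastic rough spheres*, arXiv:cond-mat/0012427.
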